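# On the Adaptivity of Weight Decay to the Number of Neurons in Two-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are usually trained with weight decay and with many more neurons than the target needs. For two-layer ReLU networks and noisy labels, the known risk bounds that hold at every width decay essentially like $n^{-1/2}$, even when the target has only $k$ neurons. We show that weight decay attains the parametric rate. For Gaussian inputs in $\mathbb R^d$, unit noise and a target of unit norm, every global minimizer of any width $m\ge k$ has squared error $\tilde{\mathcal O}(kd/(n\Delta^3))$. Here $\Delta$ is the separation between target neurons of *opposite* signs. Neurons of the same sign may be placed arbitrarily, $k$ may exceed $d$, and the tuning uses neither $k$ nor $\Delta$. For $k\le d/2$ and constant $\Delta$, our bounds are minimax optimal up to logarithms. The factor $\Delta^{-3}$ is necessary whenever the penalty dominates the noise, and without separation three neurons already force the slow rate.

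## 1 Introduction

**Motivation.** A network with $k$ neurons in $\mathbb R^d$ has about $kd$ parameters. A learner who knows $k$ can therefore estimate it from $n$ noisy samples with squared error $\tilde{\mathcal O}(kd/n)$. In practice $k$ is unknown, and one trains a much wider network with weight decay. Weight decay acts as an $\ell_1$ penalty on the neurons, so one hopes that it adapts to $k$, as the lasso adapts to sparsity. However, the available guarantees for wide networks depend only on the norm of the target and are of order roughly $\sqrt{d/n}$ (Bach, 2017; Wang and Lin, 2023). Wang et al. (2022) began a recovery theory for planted networks, but their noisy guarantee covers only a planted linear function.

**Challenges.** Training with weight decay is a lasso over a continuous dictionary. Fast rates for such problems rest on a dual certificate, which is a function of the neuron direction that peaks at the planted neurons. Two obstacles arise.

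First, the usual certificates solve an interpolation system that degenerates when two neurons are close. Second, they decay quadratically around their peaks, which is too slow for the ReLU. Turning a neuron by an angle $\theta$ changes its activation on a $\theta$ fraction of the data. The resulting correlation with the noise scales like $\theta^{3/2}$, which exceeds $\theta^2$.

**Approach.** One step of our analysis resembles the device that Gaur et al. (2023) use to fit a critic, which builds on Pilanci and Ergen (2020) and Mishkin et al. (2022). Once a small set of activation patterns is fixed, a ReLU network becomes a linear model with cone constraints. Gaur et al. assume a bound on the error caused by keeping only a few patterns. We keep the $2k$ patterns defined by the target and prove such a bound for the trained network. The error is the total violation of the cone constraints, and we control it with a new certificate. This lets us address the following question:

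> *Does a two-layer ReLU network of arbitrary width, trained with weight decay on noisy labels, learn a $k$-neuron target at the rate $kd/n$?*

**Contributions.** The answer depends on how close the oppositely signed neurons are.

- We prove the rate $\tilde{\mathcal O}(kd/(n\Delta^3))$ as an oracle inequality, and we show that the trained neurons concentrate near the planted ones (Theorem 1). Every target with positive output weights has $\Delta=1$. To our knowledge, this is the first $\tilde{\mathcal O}(kd/n)$ bound for weight decay on ReLU networks of unrestricted width with multi-neuron targets.
- We show that the dependence on $k$, $\Delta$ and the penalty is sharp up to logarithms. We also give a minimax lower bound that matches for constant $\Delta$ (Theorem 2).
- For separated targets of any width that depend on an unknown $d_0$-dimensional subspace, we obtain the exponent $(d_0+2)/(2d_0+1)$ in place of $1/2$ (Corollary 3).

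## 2 Related Works

**Wide Networks with Weight Decay.** Bach (2017) and Parhi and Nowak (2023) bound the risk over a ball of the network norm. Wang and Lin (2023) obtain a variance term $\tilde{\mathcal O}(\min\{md/n,\sqrt{d/n}\})$, which is fast only when the *trained* width $m$ is small.

**Planted Networks.** Akiyama and Suzuki (2021) recover orthonormal targets with positive weights from noiseless data. Akiyama and Suzuki (2023) allow noise when the trained width equals $k$. Zhou et al. (2021) and Zhou and Ge (2024) study the population loss when all pairs of neurons are separated. They split the residual into a part with the target's activation patterns and a remainder, and we use the same splitting. Del Grande et al. (2026) prove stability under small noise for a fixed sample, assuming a nondegenerate certificate. Table 1 compares these results.

**Sparse Estimation.** Tang et al. (2015) derive fast rates for separated frequencies from the certificate of Candès and Fernandez-Granda (2014). Poon et al. (2023) treat smooth features in higher dimension, again with all atoms separated. For one-dimensional trend filtering, Guntuboyina et al. (2020) need separation only at sign changes, and Ortelli and van de Geer (2021) use certificates with fractional growth.

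Our treatment of the noise follows the projection argument of Dalalyan et al. (2017). Certificates made from projections go back to MUSIC (Schmidt, 1986) and to multivariate Prony methods (Kunis et al., 2016). The new step is to build a signed certificate of this kind after a random projection in the style of Johnson and Lindenstrauss (1984), and then average over the projection. Its norm depends neither on $d$ nor on the distances between neurons of equal sign.

**Table 1.** Guarantees for two-layer ReLU networks, with logarithms omitted. Input laws and the use of biases differ between rows.

| Reference | Trained width | Target | Labels | Guarantee |
|---|---|---|---|---|
| Parhi and Nowak (2023) | large | bounded norm | noisy | $n^{-(d+3)/(2d+3)}$ |
| Wang and Lin (2023) | any $m$ | bounded norm | noisy | variance $\min\{md/n,\sqrt{d/n}\}$ |
| Akiyama and Suzuki (2021) | $m\ge k$ | orthonormal, positive | noiseless | recovery from $\mathrm{poly}(k,d)$ samples |
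| Wang et al. (2022) | any $m$ | linear | noisy | stable recovery |
| Akiyama and Suzuki (2023) | $m=k$ | linearly independent | noisy | $1/n$ for a fixed target |
| Zhou and Ge (2024) | large | all pairs separated | population | recovery |
| This work | $m\ge k$ | opposite signs separated | noisy | $\min\{kd/(n\Delta^3),\sqrt{d/n}\}$ |

## 3 Problem Setup

Let $S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$, and let $\phi_w(x)=(w\cdot x)_+$. We identify a network with a finitely supported signed measure $\mu=\sum_j a_j\delta_{w_j}$ on $S$, where the $w_j$ are distinct and $a_j\neq0$. Its function and norm are
$$f_\mu=\sum_j a_j\phi_{w_j},\qquad \|\mu\|=\sum_j|a_j|.$$
Write $\operatorname{dist}(w,w')=\min\{\|w-w'\|,\|w+w'\|\}$. The *sign separation* of $\mu$ and the distance to its neurons are
$$\Delta(\mu)=\min\Big\{1,\ \min_{a_ja_l<0}\operatorname{dist}(w_j,w_l)\Big\},\qquad \theta_\mu(w)=\min_j\operatorname{dist}(w,w_j).$$
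Let $\mathcal N(k,\Delta,R)$ be the set of nonzero networks with at most $k$ neurons, $\Delta(\mu)\ge\Delta$ and $\|\mu\|\le R$.

For functions, $\|\cdot\|$ is the $L^2$ norm under $N(0,I_d)$. Given data $(x_i,y_i)_{i\le n}$, we write $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and $\|\cdot\|_n$ for its norm, and we evaluate functions at the $x_i$. The letters $c,C$ denote positive absolute constants that may change between lines.

The learner chooses a width $m$ and solves
$$\min_{u_l\in\mathbb R^d,\ \alpha_l\in\mathbb R}\ \Big\|y-\sum_{l=1}^m\alpha_l\phi_{u_l}\Big\|_n^2+\frac\beta2\sum_{l=1}^m\big(\|u_l\|^2+\alpha_l^2\big).\tag{1}$$
For a global minimizer, put $\hat\mu=\sum_{u_l\ne0}\alpha_l\|u_l\|\delta_{u_l/\|u_l\|}$ and $\hat f=f_{\hat\mu}$. Rescaling each neuron shows that $\hat\mu$ minimizes
$$F(\mu)=\|y-f_\mu\|_n^2+\beta\|\mu\|$$
over networks with at most $m$ neurons. If $m\ge n$, it minimizes $F$ over all networks, because an $\ell_1$ problem with $n$ equality constraints has a solution with at most $n$ nonzero entries.

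## 4 Proposed Approach

### 4.1 Convex Reformulation with Few Activation Patterns

Let $X$ have rows $x_i$, and let $D_u=\operatorname{diag}(\mathbf 1\{Xu\ge0\})$. For all $u$ and $w$,
$$(Xw)_+=D_uXw+\big((2D_u-I)Xw\big)_-,\tag{2}$$
where $t_-=\max\{-t,0\}$. The last term vanishes exactly on the cone $\{w:(2D_u-I)Xw\ge0\}$. Using all patterns with their cones turns (1), for large $m$, into a group lasso (Pilanci and Ergen, 2020).

In the analysis we use only the patterns of the vectors $\pm w_j$ of a reference network. Each trained neuron is assigned to the nearest one. The first terms in (2) then lie in a space of dimension at most $2kd$, whatever the trained width. The second term, the *cone violation*, has size about $\theta_\mu(w)^{3/2}$. It remains to show that the penalty pays for these violations.

### 4.2 Proposed Certificate

For a scale $s\le\Delta(\mu)$ we build a function $H_s$ on $S$ as follows. It is used only in the proofs.

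1. Draw a Gaussian map $A$ into $r=\mathcal O(\log 2k)$ dimensions, with entries of size $1/s$.
2. Attach to each $z\in\mathbb R^r$ a compactly supported unit bump $b_z\in L^2(\mathbb R^r)$. Keep $A$ only if the bumps of oppositely signed neurons have disjoint supports.
3. Let $P_+$ and $P_-$ project onto the spans of the bumps $b_{\pm Aw_j}$ with $a_j>0$ and $a_j<0$, respectively.
4. Let $H_s(w)$ be the average of $\|P_+b_{Aw}\|^2-\|P_-b_{Aw}\|^2$ over the retained $A$.

A projection of rank $p$ has Hilbert–Schmidt norm $\sqrt p$, however ill conditioned its spanning vectors are. This is why neurons of equal sign need no separation.

## 5 Statistical Analysis of Weight Decay

### 5.1 Assumptions

**Assumption 1.** The $x_i$ are i.i.d. $N(0,I_d)$, and $y_i=f^*(x_i)+\sigma\varepsilon_i$ with $\sigma>0$. Given the inputs, the $\varepsilon_i$ are independent and satisfy $\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all $t$.

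Gaussian inputs are also used by Wang et al. (2022) and Zhou and Ge (2024).

**Assumption 2.** We have $f^*=f_{\mu^*}$, where $\mu^*$ has $k^*$ neurons and $\|\mu^*\|\le R$.

The learner knows neither $k^*$ nor $R$.

**Assumption 3.** Fix $\delta\in(0,1/2]$ and put $L=\log(n/\delta)$. Then $n\ge dL$ and
$$\beta\ge\beta_0:=C_0\,\sigma\sqrt{dL/n},$$
where $C_0$ is a sufficiently large absolute constant.

This is the usual lasso condition that the penalty dominates the correlation of the noise with any single feature.

### 5.2 Main Results

**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $\mu\in\mathcal N(k,\Delta,R)$ with $\Delta>0$, and let $m\ge\min\{n,\max\{k,k^*\}\}$. With probability at least $1-\delta$, every global minimizer of (1) satisfies*
$$\|\hat f-f^*\|^2+\beta\int\theta_\mu^{3/2}\,d|\hat\mu|\ \le\ C\|f_\mu-f^*\|^2+CL^4\Big(\frac{k\beta^2}{\Delta^3}+\frac{R^2d}{n}\Big).\tag{3}$$
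*On the same event,*
$$\|\hat f-f^*\|^2\le CR\beta+CL^4R^2d/n.\tag{4}$$

Inequality (4) is the familiar slow rate, included for comparison. If $\mu^*\in\mathcal N(k,\Delta,R)$ and $\beta=\beta_0$, then (3) gives
$$\|\hat f-f^*\|^2\le CL^5\Big(\frac{\sigma^2k}{\Delta^3}+R^2\Big)\frac dn.$$
For $\sigma=R=1$, squared error $\epsilon$ is thus reached with $\tilde{\mathcal O}(kd/(\Delta^3\epsilon))$ samples, against $\tilde{\mathcal O}(d/\epsilon^2)$ from (4). Moreover, the trained neurons with $\theta_{\mu^*}\ge t$ have total weight $\tilde{\mathcal O}(k\Delta^{-3}t^{-3/2}\sqrt{d/n})$.

Independent uniformly random directions with any fixed signs have $\Delta=1$ with probability at least $1-k^2e^{-d/8}$. The theorem therefore covers generic targets far wider than $d$.

**Theorem 2.**

*(a) Suppose Assumptions 1 and 3 hold, $3\le k\le d$, $0<\Delta\le1/4$ and $\beta\le R$. There is a target $\mu^*\in\mathcal N(k,\Delta,R)$ such that, with probability at least $4/5$, every global minimizer of (1), at any width, satisfies*
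$$\|\hat f-f^*\|^2\ge\frac{c}{\log^{3/2}(2k)}\min\Big\{\frac{k\beta^2}{\Delta^3},\,R\beta\Big\}.$$

*(b) Suppose Assumption 1 holds with standard Gaussian noise, $1\le k\le d/2$ and $n\ge\sigma^2d/R^2$. Every estimator $\tilde f$ satisfies*
$$\sup_{\mu^*\in\mathcal N(k,1,R)}\mathbb E\|\tilde f-f^*\|^2\ge c\min\Big\{\frac{\sigma^2kd}n,\ \sigma R\sqrt{\frac dn}\Big\}.$$

Take $\sigma=R=1$ and $\beta=\beta_0$. In the range of part (a), the worst-case error of weight decay over $\mathcal N(k,\Delta,1)$ is
$$\tilde\Theta\Big(\min\Big\{\frac{kd}{n\Delta^3},\sqrt{\frac dn}\Big\}\Big).$$
For $k=3$ and $\Delta\le(d/n)^{1/6}$, this is the slow rate.

**Corollary 3.** *Suppose Assumptions 1–3 hold with $\sigma=R=1$, $\beta=\beta_0$ and $m\ge\min\{n,k^*\}$. Suppose that $\Delta(\mu^*)\ge\Delta>0$ and that the neurons of $\mu^*\neq0$ lie in a subspace of dimension $d_0\ge2$. With probability at least $1-\delta$,*
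$$\|\hat f-f^*\|^2\le C_{d_0}L^5\Big(\frac{d}{n\Delta^3}\Big)^{\frac{d_0+2}{2d_0+1}},$$
*where $C_{d_0}$ depends only on $d_0$.*

## 6 Proof Sketch of Theorem 1

The full proof is in Appendix D. Put $g=\hat f-f_\mu$ and $\rho\approx\int\theta_\mu^{3/2}d|\hat\mu|$. We omit logarithms here.

**Upper Bounding the Noise Term.** By (2), $g$ is an element of a $2kd$-dimensional space plus a sum of cone violations. Its correlation with the noise is therefore at most about $\sigma\sqrt{d/n}\,(\sqrt k\|g\|_n+\rho)$.

**Upper Bounding the Cone Violations.** We mix the functions $H_s$ over dyadic scales with weights proportional to $s^{3/2}$. The mixture has growth $\theta_\mu^{3/2}$, and every scale contributes equally to the bound on its norm. This yields
$$\rho\lesssim\|\hat\mu\|-\|\mu\|+\sqrt{k/\Delta^3}\,\|g\|.$$

**Combining the Bounds.** In the inequality $F(\hat\mu)\le F(\mu)$, the penalty absorbs the part of the noise that is proportional to $\rho$. What remains is a quadratic inequality for $\|g\|$.

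## 7 Conclusions

Weight decay learns a $k$-neuron ReLU network at the parametric rate at any trained width $m\ge k$, provided that oppositely signed neurons are separated. As they approach each other, the worst-case error grows like $\Delta^{-3}$ until it reaches the slow rate.

**Limitations.** The results concern global minimizers and do not provide a polynomial-time algorithm. They assume Gaussian inputs and no biases. Because of the term $R^2d/n$, we claim optimality only when $R^2\lesssim\sigma^2k$, and we do not address noiseless exact recovery. Theorem 2(a) does not cover penalties below $\beta_0$.

# Appendix

## A Error Characterization

All measures below are finitely supported. Put $\tau=dL/n$. Assumption 3 gives $L\ge1$ and $1/n\le\tau\le1$.

Fix a reference network $\mu=\sum_ja_j\delta_{w_j}\in\mathcal N(k,\Delta,R)$ and let $W=\{\pm w_j\}$. For $w\in S$, let $\pi(w)$ be a nearest point of $W$. Then $\|w-\pi(w)\|=\theta_\mu(w)\le\sqrt2$.

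**Definition 1 (Pattern space).** Let $V=\{\sum_{u\in W}D_uXv_u:v_u\in\mathbb R^d\}\subset\mathbb R^n$. It has dimension at most $2kd$ and contains the vector of values of $f_\mu$.

**Definition 2 (Cone violation).** For $u,w\in S$, let $e_{u,w}(x)=(w\cdot x)_+-\mathbf 1\{u\cdot x\ge0\}\,w\cdot x$. On the sample, this is the last term of (2).

**Definition 3 (Spread).** For a network $\mu'$, let $\rho(\mu')=\int\max\{\theta_\mu,\tau\}^{3/2}\,d|\mu'|$.

By (2), every network $\mu'$ satisfies, on the sample,
$$f_{\mu'}-f_\mu-\int e_{\pi(w),w}\,d\mu'(w)\in V.\tag{5}$$

## B Supplementary Lemmas and Definitions

For a network $\nu$, let
$$M_p(\nu)=\iint(w\cdot w')^p\,d\nu(w)\,d\nu(w')=\Big\|\int w^{\otimes p}d\nu\Big\|_F^2\ge0.$$
With $t=w\cdot w'$, the arc-cosine formula (Cho and Saul, 2009) reads
$$\mathbb E\,\phi_w\phi_{w'}=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}=\sum_{p\ge0}\gamma_pt^p.$$
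Its second derivative is $(2\pi)^{-1}(1-t^2)^{-1/2}$. Thus $\gamma_0=1/(2\pi)$, $\gamma_1=1/4$, the other odd coefficients vanish, and
$$\gamma_{2q+2}=\frac{\binom{2q}{q}4^{-q}}{2\pi(2q+1)(2q+2)}.$$
The series converges absolutely on $[-1,1]$, so
$$\|f_\nu\|^2=\sum_p\gamma_pM_p(\nu)\ \ge\ c\sum_{p\text{ even}}(1+p)^{-5/2}M_p(\nu).\tag{6}$$

**Lemma 1.** *Let $\zeta\sim N(0,I_d)$ and $U\sim\mathrm{Unif}[1,2]$ be independent. For every $\lambda>0$ and every network $\nu$,*
$$\mathbb E\Big(\int\cos\big(\sqrt{\lambda U}\,\zeta\cdot w\big)\,d\nu(w)\Big)^2\le C(1+\lambda^{3/2})\|f_\nu\|^2.$$

*Proof.* For $v>0$ and $t=w\cdot w'$,
$$\mathbb E\cos(\sqrt v\,\zeta\cdot w)\cos(\sqrt v\,\zeta\cdot w')=\tfrac12\big(e^{-v(1-t)}+e^{-v(1+t)}\big)=\sum_{p\text{ even}}\frac{e^{-v}v^p}{p!}t^p.$$
The left side of the lemma therefore equals $\sum_{p\text{ even}}c_pM_p(\nu)$, where $c_p=\lambda^{-1}\int_\lambda^{2\lambda}e^{-v}v^p/p!\,dv$. Clearly $c_0\le1$. For $p\ge2$ and $v\le2\lambda$ we have $v^p\le(2\lambda)^{5/2}v^{p-5/2}$, so
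$$c_p\le2^{5/2}\lambda^{3/2}\,\frac{\Gamma(p-3/2)}{p!}\le C\lambda^{3/2}(1+p)^{-5/2}.$$
Now apply (6). ∎

Fix a smooth even function $b$, supported in $(-\frac12,\frac12)$, with $\int b^2=1$. For $z\in\mathbb R^r$, define the unit vector $b_z\in L^2(\mathbb R^r)$ by $b_z(t)=\prod_lb(t_l-z_l)$. With $\psi=b*b$,
$$\langle b_z,b_{z'}\rangle=\prod_l\psi(z_l-z_l'),$$
which vanishes when $\|z-z'\|_\infty\ge1$.

The function $\psi^2$ is even, positive definite, smooth and compactly supported, and $\psi^2(0)=1$. It is therefore the characteristic function of a symmetric Schwartz density. Let $\xi\in\mathbb R^r$ have i.i.d. coordinates with this density. Then
$$\langle b_z,b_{z'}\rangle^2=\mathbb E\,e^{i\xi\cdot(z-z')},\qquad\mathbb E\|\xi\|^3\le Cr^{3/2}.\tag{7}$$

**Lemma 2.** *Let $Z_+,Z_-\subset\mathbb R^r$ each be symmetric about the origin, with at most $2k$ points in total. Suppose $\|z-z'\|_\infty\ge1$ for all $z\in Z_+$ and $z'\in Z_-$. There is a function $h:\mathbb R^r\to[-1,1]$ such that:*

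1. *$h=1$ on $Z_+$ and $h=-1$ on $Z_-$;*
2. *$h(z)=0$ if $\|z-z'\|_\infty\ge1$ for all $z'\in Z_+\cup Z_-$;*
3. *$\big(\int h\,d\nu\big)^2\le2k\,\mathbb E\big(\int\cos(\xi\cdot z)\,d\nu(z)\big)^2$ for every signed measure $\nu$ on $\mathbb R^r$.*

*Proof.* Let $P_\pm$ be the orthogonal projection onto $\operatorname{span}\{b_z:z\in Z_\pm\}$. The two spans are orthogonal. Hence $Q=P_+-P_-$ satisfies $\|Q\|_{\rm op}\le1$ and $\|Q\|_{\rm HS}^2\le2k$. Put $h(z)=\langle b_z,Qb_z\rangle$, so that $|h|\le1$.

For $z\in Z_\pm$ we have $Qb_z=\pm b_z$, which gives property 1. In the situation of property 2, $b_z$ is orthogonal to both spans, so $Qb_z=0$.

The reflection $t\mapsto-t$ acts unitarily and maps $b_z$ to $b_{-z}$. It preserves both spans, so it commutes with $Q$, and $h$ is even. Let $\bar\nu$ be the average of $\nu$ and its reflection. Then
$$\int h\,d\nu=\Big\langle Q,\int b_z\otimes b_z\,d\bar\nu\Big\rangle_{\rm HS}.$$
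By (7), the squared Hilbert–Schmidt norm of the second factor is
$$\mathbb E\Big|\int e^{i\xi\cdot z}d\bar\nu\Big|^2=\mathbb E\Big(\int\cos(\xi\cdot z)\,d\nu\Big)^2.$$
Cauchy–Schwarz gives property 3. ∎

We use the following consequence of Theorem 1 of Srebro et al. (2010), applied to the loss $t\mapsto t^2$. Let $\mathcal H$ be a class of functions bounded by $K$ in absolute value. Suppose that its Rademacher complexity is at most $\mathfrak R$ on every set of $n$ points of the domain. For an i.i.d. sample, with probability at least $1-\delta'$, all $h\in\mathcal H$ satisfy
$$\mathbb Eh^2\le2\|h\|_n^2+C\big(\mathfrak R^2\log^3n+K^2\log(1/\delta')/n\big).\tag{8}$$

**Lemma 3.** *Fix a network $\nu_0$ with $\|\nu_0\|\le3R$. Let $\eta=CL^4R^2d/n$ with $C$ large enough. With probability at least $1-\delta/2$,*
$$\|f_{\nu_0}\|_n^2\le2\|f_{\nu_0}\|^2+\eta,\qquad\text{and}\qquad\|f_\nu\|^2\le4\|f_\nu\|_n^2+\eta\ \text{ whenever }\|\nu\|\le3R.$$

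*Proof.* Choose $B=C\sqrt{dL}$ so that $\mathbb P(\|x\|>B)\le\delta/(8n)$ and $\mathbb E[\|x\|^2\mid\|x\|\le B]\ge d/2$. Condition on all inputs having norm at most $B$. They are then i.i.d. from the conditioned law, whose expectation we denote by $\mathbb E'$.

The norm and direction of a Gaussian vector are independent, and $f_\nu$ is positively homogeneous. Hence $\|f_\nu\|^2/2\le\mathbb E'f_\nu^2\le\|f_\nu\|^2$.

On the ball of radius $B$, the class $\{f_\nu:\|\nu\|\le3R\}$ is bounded by $K=3RB$. By the contraction inequality, its Rademacher complexity is at most $6RB/\sqrt n$. Inequality (8) with $\delta'=\delta/8$ gives the second claim. Bernstein's inequality for $f_{\nu_0}^2\in[0,K^2]$ gives the first, with failure probability $\delta/8$. ∎

## C Supporting Lemmas

The next four lemmas are proved in Appendix F. The first two describe the certificate and do not involve the sample.

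**Lemma 4 (One scale).** *For $0<s\le\Delta$ there is a function $H_s:S\to[-1,1]$ such that $H_s(w_j)=\operatorname{sign}(a_j)$ for all $j$, and $|H_s(w)|\le1/2$ whenever $\theta_\mu(w)\ge s$. Moreover, for every network $\nu$,*
$$\Big(\int H_s\,d\nu\Big)^2\le\frac{Ck\log^{3/2}(2k)}{s^3}\,\|f_\nu\|^2.$$

**Lemma 5 (All scales).** *Let $k\le n$ and $M=CL^2\sqrt{k/\Delta^3}$, with $C\ge1$ large enough. For every network $\mu'$,*
$$\rho(\mu')\le12\big(\|\mu'\|-\|\mu\|+M\|f_{\mu'}-f_\mu\|\big)+\tau^{3/2}\|\mu'\|.$$

**Lemma 6 (Size of a cone violation).** *Let $u,w\in S$ and $\theta=\|w-u\|$. Then $\|e_{u,w}\|^2\le\theta^3$. For $t>0$, with probability at least $1-e^{-t}$, we have $\|e_{u,w}\|_n^2\le2\theta^3+4\theta^2t/n$.*

**Lemma 7 (Noise).** *Suppose Assumptions 1 and 3 hold and $k\le n$. With probability at least $1-\delta/4$, all networks $\nu$ and $\mu'$ satisfy*
$$2\sigma|\langle\varepsilon,f_\nu\rangle_n|\le\frac\beta{24}\|\nu\|,\tag{9}$$
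$$2\sigma|\langle\varepsilon,f_{\mu'}-f_\mu\rangle_n|\le\frac\beta{24}\Big(\sqrt k\,\|f_{\mu'}-f_\mu\|_n+\rho(\mu')\Big).\tag{10}$$

Inequality (9) does not involve $\mu$, so it is available without the restriction $k\le n$.

## D Proof of Theorem 1

Work on the events of Lemma 7 and of Lemma 3, the latter with $\nu_0=\mu-\mu^*$. The condition on $m$ gives $F(\hat\mu)\le F(\mu^*)$ and $F(\hat\mu)\le F(\mu)$.

**Step 1: the norm of the solution.** Expanding $F(\hat\mu)\le F(\mu^*)$ and using (9) gives
$$\|\hat f-f^*\|_n^2+\beta\|\hat\mu\|\le\beta\|\mu^*\|+\frac\beta{24}\big(\|\hat\mu\|+\|\mu^*\|\big).$$
Hence $\|\hat\mu\|\le2R$ and $\|\hat f-f^*\|_n^2\le2R\beta$. Lemma 3 now yields (4).

The left side of (3) is therefore at most $CR\beta+\eta$. If $k>n$, then $R\beta\le k\beta^2+R^2/n$, and (3) follows. Assume from now on that $k\le n$.

**Step 2: comparison with the reference network.** Put $g=\hat f-f_\mu$, $\rho=\rho(\hat\mu)$ and $E=\|f_\mu-f^*\|_n^2$. Expanding $F(\hat\mu)\le F(\mu)$ gives
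$$\|\hat f-f^*\|_n^2+\beta\big(\|\hat\mu\|-\|\mu\|\big)\le E+2\sigma\langle\varepsilon,g\rangle_n.$$
The first term is at least $\frac12\|g\|_n^2-E$. By Lemma 5 and Step 1,
$$\|\hat\mu\|-\|\mu\|\ge\frac\rho{12}-M\|g\|-R\tau^{3/2}.$$
Substituting these two bounds and (10), we obtain
$$\frac12\|g\|_n^2+\frac{\beta\rho}{24}\le2E+\beta M\|g\|+\frac{\beta\sqrt k}{24}\|g\|_n+\beta R\tau^{3/2}.\tag{11}$$

**Step 3: solving the inequality.** Since $\|\hat\mu-\mu\|\le3R$, Lemma 3 gives $\|g\|\le2\|g\|_n+\sqrt\eta$. Also $\sqrt k\le M$ and $R\tau^{3/2}\le\sqrt\eta$. The last three terms of (11) therefore sum to at most
$$3\beta M\|g\|_n+2\beta M\sqrt\eta\le\frac14\|g\|_n^2+10\beta^2M^2+\eta.$$
It follows that $\|g\|_n^2+\beta\rho\le C(E+\beta^2M^2+\eta)$. By Lemma 3, $E\le2\|f_\mu-f^*\|^2+\eta$ and $\|g\|^2\le4\|g\|_n^2+\eta$. Hence
$$\|g\|^2+\beta\rho\le C\big(\|f_\mu-f^*\|^2+\beta^2M^2+\eta\big).$$
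Finally, $\|\hat f-f^*\|^2\le2\|g\|^2+2\|f_\mu-f^*\|^2$ and $\int\theta_\mu^{3/2}d|\hat\mu|\le\rho$. This proves (3). ∎

## E Proofs of Theorem 2 and Corollary 3

### E.1 Proof of Theorem 2(a)

Let $N=\min\{k/\Delta^3,\,64R/\beta\}$, so that $N\ge64$. We choose an integer $1\le q\le k/3$ and a number $t\in[\Delta,1/4]$ with
$$N/6\le q/t^3\le N.$$
If $N\le\Delta^{-3}$, take $q=1$ and $t=N^{-1/3}$. Otherwise take $t=\Delta$ and $q=\min\{\lfloor k/3\rfloor,\lfloor N\Delta^3\rfloor\}$.

Consider the three-neuron function
$$J(z_1,z_2)=(z_1+2tz_2)_++(z_1-2tz_2)_+-2(z_1)_+=(2t|z_2|-|z_1|)_+.$$
Its network norm lies in $[4,5]$, and its sign separation is at least $2t/\sqrt{1+4t^2}\ge t$. Bounding the density of $z_1$ by $(2\pi)^{-1/2}$ gives
$$\mathbb EJ^2\le\frac{2(2t)^3\,\mathbb E|z_2|^3}{3\sqrt{2\pi}}\le4t^3.$$

Let $J_1,\dots,J_q$ be copies of $J$ on disjoint pairs of coordinates. Define
$$f^*=a\sum_{l=1}^q(-1)^lJ_l,\qquad a=\frac{\beta}{320\,t^3}.$$
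Then $4qa\le\|\mu^*\|\le5qa\le R$, so $\mu^*\in\mathcal N(3q,t,R)\subset\mathcal N(k,\Delta,R)$. The $J_l$ are independent and their signs alternate. Hence
$$\|f^*\|^2\le qa^2\,\mathbb EJ^2\le qa\beta/80.$$

By Markov's inequality and Lemma 7, with probability at least $1-1/80-\delta/4\ge4/5$, both $\|f^*\|_n^2\le qa\beta$ and (9) hold. On this event, $F(\hat\mu)\le F(0)$ gives
$$\beta\|\hat\mu\|\le\|f^*\|_n^2+2\sigma\langle\varepsilon,\hat f\rangle_n\le qa\beta+\frac\beta{24}\|\hat\mu\|.$$
Thus $\|\hat\mu\|\le2qa$.

Let $H_t$ be the function of Lemma 4 for the network $\mu^*$. Then
$$\int H_t\,d(\mu^*-\hat\mu)\ge\|\mu^*\|-\|\hat\mu\|\ge2qa.$$
Lemma 4 now gives
$$\|\hat f-f^*\|^2\ge\frac{c\,qa^2t^3}{\log^{3/2}(2k)}\ge\frac{c\,N\beta^2}{\log^{3/2}(2k)}.$$
This is the claim. ∎

### E.2 Proof of Theorem 2(b)

Put
$$q=\min\big\{k,\lfloor(R/\sigma)\sqrt{n/d}\rfloor\big\},\qquad d'=d-q,\qquad a=\frac Rq,\qquad t=\frac{\sigma}{2a\sqrt n}.$$
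Then $q\ge1$, $d'\ge d/2$ and $d't^2\le1/4$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $\omega\in\{\pm1\}^{q\times d'}$, define
$$w_j^\omega=\sqrt{1-d't^2}\,\mathbf e_j+t\sum_{l=1}^{d'}\omega_{jl}\mathbf e_{q+l},\qquad f_\omega=a\sum_{j=1}^q\phi_{w_j^\omega}.$$
These networks belong to $\mathcal N(k,1,R)$.

Changing one sign moves $f_\omega$ by at most $2at=\sigma/\sqrt n$ in $L^2$. The laws of the two corresponding samples therefore have Kullback–Leibler divergence at most $1/2$.

The $(j,q+l)$ entry of $a\sum_iw_i^\omega(w_i^\omega)^\top$ equals $at\sqrt{1-d't^2}\,\omega_{jl}$. The term $p=2$ of (6) thus shows that $\|f_\omega-f_{\omega'}\|^2$ is at least $ca^2t^2$ times the Hamming distance between $\omega$ and $\omega'$.

Round any estimator to a nearest $f_\omega$, which at most doubles its $L^2$ error. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the divergence bound forces a worst-case expected Hamming error of at least $cqd'$. The risk is therefore at least $ca^2t^2qd'\ge c\sigma^2qd/n$, which gives the claim. ∎

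### E.3 Proof of Corollary 3

We approximate $\mu^*$ by a standard stratified sampling argument. Fix an integer $N\ge1$. Partition the unit sphere of the subspace into at most $N$ cells of diameter at most $t=C_{d_0}N^{-1/(d_0-1)}$. Dividing atoms if necessary, split $\mu^*$ without cancellation into at most $3N$ pieces. Each piece has one sign, lies in one cell, and has norm at most $1/N$.

Fix a piece $\nu$. Consider the measures on its support that have the same sign, the same mass and the same first moment $\int w\,d\nu$. They form a polytope whose vertices have at most $d_0+1$ atoms. Write $\nu$ as the mean of a random vertex $\nu'$.

For any $u$ in the cell, equality of the first moments gives $f_{\nu'-\nu}=\int e_{u,w}\,d(\nu'-\nu)(w)$. Lemma 6 then gives $\|f_{\nu'-\nu}\|\le2t^{3/2}/N$.

Draw the vertices independently and let $\mu$ be their sum. The errors are independent and centered, so
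$$\mathbb E\|f_\mu-f^*\|^2\le12t^3/N.$$
Fix a realization that attains this bound. Its atoms are atoms of $\mu^*$ with unchanged signs. Thus $\mu\in\mathcal N(k,\Delta,1)$ with $k=\min\{k^*,3N(d_0+1)\}$.

With $\kappa=d/(n\Delta^3)$, Theorem 1 gives
$$\|\hat f-f^*\|^2\le C_{d_0}\big(N^{-(d_0+2)/(d_0-1)}+L^5N\kappa\big).$$
If $\kappa\le1$, take $N=\lceil\kappa^{-(d_0-1)/(2d_0+1)}\rceil$. If $\kappa>1$, the claim follows from (4). ∎

## F Proofs of Supporting Lemmas

### F.1 Proof of Lemma 4

Let $r=\lceil\log_2(8k^2)\rceil$. Let $G$ be an $r\times d$ standard Gaussian matrix, let $U\sim\mathrm{Unif}[1,2]$ be independent of it, and put $A=2\sqrt U\,G/s$. For a fixed vector $v$ with $\|v\|\ge s$,
$$\mathbb P(\|Av\|_\infty<1)\le\mathbb P\big(|N(0,1)|<\tfrac12\big)^r\le2^{-r}\le\frac1{8k^2}.\tag{12}$$

Let $\mathcal E$ be the event that $\|A(w_j\pm w_l)\|_\infty\ge1$, for both signs, whenever $a_ja_l<0$. It involves at most $k^2$ vectors, each of norm at least $\Delta\ge s$. By (12), $\mathbb P(\mathcal E)\ge7/8$.

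On $\mathcal E$, let $h_A$ be the function of Lemma 2 for
$$Z_+=\{\pm Aw_j:a_j>0\},\qquad Z_-=\{\pm Aw_j:a_j<0\}.$$
It is measurable in $A$, since the projections can be written using pseudoinverses of Gram matrices. Define
$$H_s(w)=\mathbb E[h_A(Aw)\mid\mathcal E].$$
Then $|H_s|\le1$ and $H_s(w_j)=\operatorname{sign}(a_j)$.

Suppose $\theta_\mu(w)\ge s$. By property 2 of Lemma 2, $h_A(Aw)\neq0$ requires $\|A(w-u)\|_\infty<1$ for some $u\in W$. By (12), this has probability at most $2k/(8k^2)\le1/4$. Hence $|H_s(w)|\le2/7\le1/2$.

Finally, apply Jensen's inequality and then property 3 of Lemma 2 to the image of $\nu$ under $A$. With $\xi$ independent of $A$, this gives
$$\Big(\int H_s\,d\nu\Big)^2\le\frac87\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\int h_A(Aw)\,d\nu\Big)^2\Big]\le\frac{16k}7\,\mathbb E\Big(\int\cos(\xi\cdot Aw)\,d\nu\Big)^2.$$
Given $\xi$, the vector $A^\top\xi$ has the law of $\sqrt{\lambda U}\,\zeta$ with $\lambda=4\|\xi\|^2/s^2$. By Lemma 1 and (7), the last expectation is at most
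$$C\big(1+s^{-3}\,\mathbb E\|\xi\|^3\big)\|f_\nu\|^2\le Cr^{3/2}s^{-3}\|f_\nu\|^2.$$
Since $r\le C\log(2k)$, the lemma follows. ∎

### F.2 Proof of Lemma 5

Let $I=\lceil\log_2(1/\tau)\rceil$, so that $I+1\le CL$. For $0\le i\le I$, put $s_i=\Delta2^{-i}$ and $p_i=2^{-3i/2}/Z$, where $Z\in[1,2]$ makes the $p_i$ sum to one. Define
$$H=\sum_{i=0}^Ip_iH_{s_i}.$$
Then $|H|\le1$ and $\int H\,d\mu=\|\mu\|$. We have $p_is_i^{-3/2}\le\Delta^{-3/2}$ and $\log(2k)\le L$, so Lemma 4 gives
$$\Big|\int H\,d\nu\Big|\le M\|f_\nu\|\quad\text{for all }\nu.\tag{13}$$

Suppose $\theta=\theta_\mu(w)\ge\tau$. Since $s_I\le\tau$, there is a smallest $i$ with $s_i\le\theta$.

- If $i=0$, then $p_i\ge1/2\ge\theta^{3/2}/6$, because $\theta\le\sqrt2$.
- If $i\ge1$, then $2^{-i}\ge s_i>\theta/2$, and again $p_i\ge\theta^{3/2}/6$.

As $|H_{s_i}(w)|\le1/2$, we get $1-|H(w)|\ge p_i/2\ge\theta^{3/2}/12$. Thus, on all of $S$,
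$$\max\{\theta_\mu,\tau\}^{3/2}\le12(1-|H|)+\tau^{3/2}.$$
Integrate this against $|\mu'|$, and note that
$$\int(1-|H|)\,d|\mu'|\le\|\mu'\|-\int H\,d\mu'=\|\mu'\|-\|\mu\|-\int H\,d(\mu'-\mu).$$
Inequality (13) completes the proof. ∎

### F.3 Proof of Lemma 6

We may assume $\theta>0$. The function $e_{u,w}$ vanishes unless $u\cdot x$ and $w\cdot x$ have different signs. In that case it is at most $|w\cdot x|\le|(w-u)\cdot x|$.

Project $x$ onto a plane containing $u$ and $w$, and let $\ell$ be the length of the projection. Then $0\le e_{u,w}\le\theta\ell$ and $\ell^2\sim\chi^2_2$. The event that the signs differ depends only on the direction of the projection, so it is independent of $\ell$. Its probability is $\frac2\pi\arcsin(\theta/2)\le\theta/2$.

Since $\mathbb E\ell^2=2$ and $\mathbb Ee^{\ell^2/4}=2$, we obtain
$$\|e_{u,w}\|^2\le\theta^3,\qquad\mathbb E\exp\Big(\frac{e_{u,w}^2}{4\theta^2}\Big)\le1+\frac\theta2\le e^{\theta/2}.$$
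By Markov's inequality, $\sum_ie_{u,w}(x_i)^2/(4\theta^2)\le n\theta/2+t$ with probability at least $1-e^{-t}$. ∎

### F.4 Proof of Lemma 7

If $v\in\mathbb R^n$ depends only on the inputs, Assumption 1 gives
$$\mathbb P\Big(|\langle\varepsilon,v\rangle_n|>\|v\|_n\sqrt{2t/n}\Big)\le2e^{-t}.\tag{14}$$

Let $\Pi$ be the orthogonal projection onto $V$, which depends only on the inputs. The unit sphere of a $p$-dimensional space has a $\frac12$-net of size at most $5^p$. Apply (14) to such nets of $V$ and of $\mathbb R^n$, and use the $\chi^2$ tail bound with $dL\le n$. With probability at least $1-\delta/8$,
$$\|\Pi\varepsilon\|_n\le C\sqrt{k\tau},\qquad\|\varepsilon\|_n\le C,\qquad\max_i\|x_i\|\le C\sqrt n.\tag{15}$$

Let $S'$ be an $n^{-3}$-net of $S$ of size at most $(3n^3)^d$. Since $|W|\le2n$, the set $W\times S'$ has at most $e^{CdL}$ elements. Apply Lemma 6 and the $\chi^2$ tail bound with $t$ a large multiple of $dL$. With probability at least $1-\delta/16$, all $(u,w)\in W\times S'$ satisfy
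$$\|\phi_w\|_n\le C,\qquad\|e_{u,w}\|_n\le C\max\{\|w-u\|,\tau\}^{3/2}.$$

Next apply (14), with the same $t$, to $v=\phi_w$ and to $v=(I-\Pi)e_{u,w}$. Outside a further event of probability $\delta/16$, all these pairs satisfy
$$|\langle\varepsilon,\phi_w\rangle_n|\le C\sqrt\tau,\qquad|\langle(I-\Pi)\varepsilon,e_{u,w}\rangle_n|\le C\sqrt\tau\,\max\{\|w-u\|,\tau\}^{3/2}.\tag{16}$$

Both $\phi_w(x)$ and $e_{u,w}(x)$ are $\|x\|$-Lipschitz in $w$. By (15), rounding $w$ to $S'$ changes the left sides of (16) by at most $Cn^{-5/2}\le C\tau^2$. It increases $\max\{\|w-u\|,\tau\}$ by at most a factor of two. So (16) holds for all $w\in S$, with a larger constant.

Integrating the first bound of (16) gives $|\langle\varepsilon,f_\nu\rangle_n|\le C\sqrt\tau\,\|\nu\|$. For $g=f_{\mu'}-f_\mu$, relation (5) gives
$$\langle\varepsilon,g\rangle_n=\langle\Pi\varepsilon,g\rangle_n+\int\big\langle(I-\Pi)\varepsilon,\,e_{\pi(w),w}\big\rangle_n\,d\mu'(w).$$
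By (15) and (16), this is at most $C\sqrt\tau\,\big(\sqrt k\,\|g\|_n+\rho(\mu')\big)$ in absolute value.

None of these constants depends on $C_0$. Since $\beta\ge C_0\sigma\sqrt\tau$, choosing $C_0\ge48C$ yields (9) and (10). ∎
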